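\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}

\title{\bf The Power of Fewer Permutations in Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Westfall--Young maxT method can gain power when a group of transformations is replaced by a small ``oracle'' subgroup, because signal leaks into the reference distribution of the full group.
We show that this leak acts as if it were independent of the noise.
For rotations, sign-flips and balanced two-sample permutations, the resulting error in all $p$-values is of order $n^{-1/2}$, for any number of hypotheses, any means and any invariant error distribution.
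This extends a consistency criterion of Koning (2024), which requires i.i.d.\ columns and equal means, to a finite-sample description of the power.
Under Gaussianity, we prove his conjectured power formula with a rate that is uniform in the dimension, the signal and the correlations.
We also show that the full group never beats a growing oracle subgroup by more than a vanishing amount, and we find the limiting power gap for independent columns.
\end{abstract}

\noindent{\it Keywords:} group invariance test, high dimensions, maxT method, oracle subgroup, permutation test.

\section{Introduction}

Group invariance tests compare a statistic with its values on transformed copies of the data.
If the null distribution is invariant under a compact group $\cG$, such as a group of permutations, this comparison is valid in finite samples.
The maxT method of Westfall \& Young (1993) applies the idea to the maximum of $p$ statistics, and controls the familywise error rate however large $p$ is relative to the sample size $n$.

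Much less is known about its power in this generality.
Under an alternative, the transformed data still carry part of the signal, and this ``leak'' distorts the reference distribution.
Dobriban (2022) gives sufficient conditions for consistency that account for it.
Arlot, Blanchard \& Roquain (2010) avoid it by centering the data, at the price of correction terms.
Meinshausen, Maathuis \& B\"uhlmann (2011) prove asymptotic optimality of the method under sparsity and block dependence.
High-dimensional central limit theorems also describe randomization distributions (Chernozhukov et al.\ 2022), but they require moment conditions and restrict $\log p$ to a fractional power of $n$.

Koning \& Hemerik (2024) remove the leak by using an \emph{oracle subgroup} of $\cG$, which has at most $n$ elements.
Koning (2024) discovered in simulations that such a subgroup can make the maxT method much more powerful than the full group does.\footnote{We use the numbering of results in arXiv:2307.12832. For a single hypothesis, Kim \& Kim (2026) study a different gain from restricting the permutations, which is caused by nuisance strata.}
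He supports this with three statements.
His Theorem 1 characterizes consistency of the Monte Carlo method at its smallest level, for i.i.d.\ columns, equal means and $p\to\infty$.
His Theorem 3 gives the power of the subgroup method for Gaussian errors.
His Conjecture 1 proposes a formula for the power of the full orthogonal group.
The comparison of the two methods rests on this conjecture, and the heuristic argument for it uses tools that need $p=o(n^{1/2})$.

\subsection{Contributions}

Our main result, Theorem \ref{thm:main}, states that the leak decouples from the noise.
Its only assumption on the errors is invariance, and its bound depends on neither $p$ nor the means.
For the standard groups, it removes all four restrictions from Koning's consistency criterion, and it describes the power also when this does not tend to one.
Theorem \ref{thm:oracle} is the counterpart for oracle subgroups, again without Gaussianity.

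We then turn to Gaussian errors with covariance $\Sigma$ and mean vector $\mu$.
Theorem \ref{thm:gauss} proves Koning's conjecture with no relation between $n$ and $p$.
It also shows that the full group acts like the maxT method with known covariance, but with $\Sigma+\mu\mu'$ in place of $\Sigma$.
Theorem \ref{thm:dom} shows that an oracle subgroup with $m$ elements loses at most $O(m^{-1/2})$ in power against the full group, under every alternative.
Theorem \ref{thm:gap} gives the gain for independent columns. It appears when $\log p$ is of order $n$, and can tend to one beyond that point.

The proofs use several ideas from elsewhere.
Controlling a random distribution through two independent transformations goes back to Hoeffding (1952), and to Diaconis \& Freedman (1984) for projections.
Klartag \& Regev (2011) use spherical harmonics to show that orthogonal directions are nearly independent, as we do for Theorem \ref{thm:oracle}.
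The Gaussian quantile comparison that enters Theorem \ref{thm:dom} is due to Fogarty (2026).

\section{The maxT method under group invariance}

The data form an $n\times p$ matrix
\[
X=n^{1/2}\iota\mu'+E,
\]
where $\iota$ is a unit vector and $\mu\in\mathbb{R}^p$.
The errors satisfy $GE\overset{d}{=}E$ for all $G$ in a compact group $\cG$ of orthonormal matrices.
Subscripts on $X$ and $E$ denote columns. We write $\theta=n^{1/2}\mu$ and $Z_j=\iota'X_j$, and test $H_0^j:\mu_j=0$ against $\mu_j>0$.

Let $\overline G$ be uniform on $\cG$, and call $L=\iota'\overline G\iota$ the leak.
The reference distribution is
\[
\widehat F(t)=\PP_{\overline G}\Big[\max_l\iota'\overline GX_l\le t\Big]
=\PP_{\overline G}\Big[\max_l\,(L\theta_l+\iota'\overline GE_l)\le t\Big].
\]
The maxT method rejects $H_0^j$ if $P_j=1-\widehat F(Z_j-)$ is at most $\alpha\in(0,1)$.
We denote the probability of this event by $\pi_j^{\cG}$.
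The power is the average rejection probability over the $k\geq1$ hypotheses with $\mu_j>0$, and a method is consistent if its power tends to one.

We call the following three cases the \emph{standard settings}.
\begin{itemize}
\item[(O)] $\cG$ is the orthogonal group and $\iota$ is arbitrary.
\item[(S)] $\cG$ is the sign-flipping group and $\iota=n^{-1/2}(1,\dots,1)'$.
\item[(P)] $\cG$ is the permutation group, and $\iota$ has $n/2$ entries $n^{-1/2}$ and $n/2$ entries $-n^{-1/2}$.
\end{itemize}
Throughout, $C$ and $c$ are positive absolute constants, and $C_\alpha$ and $c_\alpha$ depend only on $\alpha$. Their values may change between appearances.

\subsection{Decoupling the leak}

The reference distribution is hard to analyze because the same $\overline G$ acts on the signal and on the noise.
We compare it with the version in which an independent copy $\widetilde G$ acts on the noise:
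\[
F(t)=\PP_{\overline G,\widetilde G}\Big[\max_l\,(L\theta_l+\iota'\widetilde GE_l)\le t\Big],
\qquad \Delta=\sup_t|\widehat F(t)-F(t)|.
\]
For fixed $E$, the law of $\iota'\widetilde GE$ is the true law of the noise $\iota'E$ conditional on the orbit of $E$.
So $F$ describes the true noise plus an independent leak.

To cover general groups, let $h,\tilde h,v$ be independent and uniform on $\Omega=\{G\iota:G\in\cG\}$, and put
\[
\rho=\EE_{h,\tilde h}\,\sup_{J,\tilde J}\big|\mathrm{Cov}_v\big(1\{h'v\in J\},1\{\tilde h'v\in\tilde J\}\big)\big|,
\]
where $J$ and $\tilde J$ range over intervals. This number depends only on $\cG$ and $\iota$.

\begin{thm}\label{thm:main}
Let $E$ be $\cG$ invariant, and let $p\ge1$ and $\mu\in\mathbb{R}^p$ be arbitrary.
\begin{itemize}
\item[(i)] In the standard settings, $(\EE\Delta^4)^{1/4}\le Cn^{-1/2}$.
\item[(ii)] For every compact group and every unit vector $\iota$, $\EE\Delta\le2\rho^{1/3}$.
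\end{itemize}
\end{thm}

The rate in (i) cannot be improved.
Take setting (O) with $p=1$, $\mu=1$ and $E=n^{1/2}v$.
Then $F$ is not random, while $\widehat F$ is the distribution function of $(2+2\iota'v)^{1/2}n^{1/2}L$ given $v$.
As $n^{1/2}\iota'v$ is asymptotically standard normal, $\widehat F(1)$ fluctuates on the scale $n^{-1/2}$.

Part (ii) covers unbalanced samples and regression contrasts.
If $\|\iota\|_\infty=O(n^{-1/2})$, then $\rho\to0$ for sign-flips, and also for permutations provided the entries of $\iota$ sum to zero. We verify this in Section \ref{app:main}.

The decoupled $p$-values $\widetilde P_j=1-F(Z_j-)$ satisfy $\max_j|P_j-\widetilde P_j|\le\Delta$.
In the standard settings, Markov's inequality therefore gives, for all $\varepsilon>0$,
\[
\PP[\widetilde P_j\le\alpha-\varepsilon]-\frac{C}{n^2\varepsilon^4}
\ \le\ \pi_j^{\cG}\ \le\
\PP[\widetilde P_j\le\alpha+\varepsilon]+\frac{C}{n^2\varepsilon^4}.
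\]
The next result concerns the Monte Carlo method, which uses the identity and $M-1$ independent uniform draws from $\cG$.

\begin{cor}\label{cor:mc}
Let $M\ge2$, $1/M\le\alpha<1$ and $R(u)=\PP[1+\mathrm{Bin}(M-1,u)\le\alpha M]$.
The probability that the Monte Carlo method rejects $H_0^j$ is within $M\,\EE\Delta$ of $\EE R(\widetilde P_j)$.
Now fix $M$ and $\alpha$, and suppose that $n\to\infty$ in a standard setting, or that $\rho\to0$.
Then the method is consistent if and only if
\begin{equation}\label{eq:criterion}
\frac1k\sum_{j:\mu_j>0}\PP\Big[Z_j>\max_l\,(L\theta_l+\iota'\widetilde GE_l)\Big]\to1 .
\end{equation}
\end{cor}

Koning's criterion has an independent copy of $E$ in place of $\widetilde GE$.
For i.i.d.\ columns and equal means the two probabilities differ by at most $2/p$.
Indeed, dropping column $j$ changes either maximum with probability at most $1/p$, and the other columns of $\widetilde GE$ are independent of $E_j$.

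\begin{rmk}
For dependent columns, the criterion with an independent copy is false.
In setting (O), let $p=\lceil e^{n/2}\rceil$ and $\theta_l=n^{1/2}+n^{1/8}$ for all $l$, so that $L\theta_l=O_P(1)$.
With probability $1/2$, let $E$ have i.i.d.\ standard normal entries, so that $\max_l\iota'E_l=n^{1/2}+o_P(1)$.
Otherwise, let all columns equal one $\mathcal N(0,n^{1/2}I_n)$ vector.
Then \eqref{eq:criterion} holds, while the probability with an independent copy tends to $7/8$.
\end{rmk}

\subsection{Oracle subgroups without Gaussianity}

A subgroup $\cS$ of $\cG$ is an oracle subgroup if $\iota'S\iota=0$ for all $S\in\cS\setminus\{I\}$.
The vectors $S\iota$ are then orthonormal, so $m=|\cS|\le n$.\footnote{Let $n$ be a power of two. In (S), the rows of the Sylvester--Hadamard matrix give $m=n$, and a change of basis gives the same in (O). In (P), index the rows by the field with $n$ elements so that $\iota_x=n^{-1/2}(-1)^{\mathrm{Tr}\,x}$. Multiplication by the non-zero elements gives $m=n-1$.}
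We write $\widehat F^{\cS}$ and $\pi_j^{\cS}$ for the reference distribution and rejection probabilities based on $\cS$.

For Gaussian errors, such a subgroup supplies $m-1$ independent draws of the noise (Koning \& Hemerik 2024; Koning 2024).
We show that it estimates the conditional noise distribution almost equally well for general errors.
Let $\cG^\circ=\cG$ in (O) and (P), and let $\cG^\circ$ consist of the matrices that flip an even number of signs in (S).
With $G^\circ$ uniform on $\cG^\circ$, define
\[
F^\circ(t)=\PP_{G^\circ}\Big[\max_l\iota'G^\circ E_l\le t\Big].
\]
This is the distribution function of $\max_l\iota'E_l$ given the $\cG^\circ$-orbit of $E$. It contains no leak.

\begin{thm}\label{thm:oracle}
In a standard setting, let $E$ be $\cG$ invariant and let $\cS$ be an oracle subgroup with $m\ge3$ elements.
In (S), suppose also that the rows of $E$ are exchangeable.
Then, for all $p$ and $\mu$,
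\[
\Big(\EE\sup_t|\widehat F^{\cS}(t)-F^\circ(t)|^2\Big)^{1/2}\le Cm^{-1/2}\log m .
\]
\end{thm}

The analyst can always enforce exchangeability in (S) by shuffling the rows at random.
Theorems \ref{thm:main} and \ref{thm:oracle} together show that the subgroup method is calibrated on the noise, and the full-group method on the noise plus an independent leak.

\section{Power under Gaussianity}

In this section the rows of $E$ are i.i.d.\ $\mathcal N(0,\Sigma)$, where $\Sigma$ may be singular.
We scale the data so that $\sigma_l^2=\Sigma_{ll}\in(0,1]$ for all $l$, and let $Y\sim\mathcal N(0,\Sigma)$ be independent of $L$.
For a covariance matrix $V$, let $q_\alpha(V)$ be the $\alpha$ upper-quantile of the largest coordinate of a $\mathcal N(0,V)$ vector.
An analyst who knew $\Sigma$ would reject $H_0^j$ when $Z_j>q_\alpha(\Sigma)$.

\begin{thm}\label{thm:gauss}
The following bounds hold for all $n$, $p$, $\Sigma$ and $j$.
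\begin{itemize}
\item[(i)] In the standard settings, for all $\mu\in\mathbb{R}^p$,
\[
\big|\pi_j^{\cG}-\PP[Z_j>q_\alpha(\Sigma+\mu\mu')]\big|\le\frac{C_\alpha(1+\|\mu\|_\infty)}{\sigma_jn^{1/2}} .
\]
\item[(ii)] In setting (O), suppose $\mu_l=\mu_1$ for all $l$, and let $\bar q_\alpha$ be the $\alpha$ upper-quantile of $n^{1/2}L\mu_1+\max_lY_l$. Then, for all $\mu_1\in\mathbb{R}$,
\[
\big|\pi_j^{\cG}-\PP[Z_j>\bar q_\alpha]\big|\le\frac{C_\alpha}{\sigma_jn^{1/2}} .
\]
\end{itemize}
Both bounds also hold for the rule that rejects when $Z_j$ exceeds an $\alpha$ upper-quantile of $\widehat F$.
\end{thm}

Conjecture 1 of Koning (2024) is the statement that the difference in (ii) tends to zero when $\Sigma=I$ and $n,p\to\infty$.

Koning observes that the leak spreads out the reference distribution, and that this alone need not raise its upper quantiles.
For Gaussian noise, the comparison of Fogarty (2026) shows that a symmetric leak cannot lower any quantile above the median.
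We turn this into a comparison of the actual tests that is uniform in $\mu$.

\begin{thm}\label{thm:dom}
In a standard setting, let $\alpha<1/2$ and let $\cS$ be an oracle subgroup with $m\ge2$ elements.
Then, for all $p$, $\mu$, $\Sigma$ and $j$,
\[
\big|\pi_j^{\cS}-\PP[Z_j>q_\alpha(\Sigma)]\big|\le\frac{C_\alpha}{\sigma_jm^{1/2}}
\qquad\text{and}\qquad
\pi_j^{\cS}\ge\pi_j^{\cG}-\frac{C_\alpha}{\sigma_jm^{1/2}} .
\]
\end{thm}

Some error term is unavoidable, since the subgroup method never rejects if $m<1/\alpha$.

\section{Power gap and relative efficiency under Gaussianity}

Theorem \ref{thm:dom} shows that little can be lost by using the subgroup.
We now determine what is gained when the columns are independent.
Let $\Phi$ be the standard normal distribution function, $z=\Phi^{-1}(1-\alpha)$ and $a_i=(2\log i)^{1/2}$.

\begin{thm}\label{thm:gap}
In the setting of Theorem \ref{thm:dom}, let $\Sigma=I$.
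Suppose $\mu_1=\dots=\mu_k$ with $0<\theta_1\le2a_p$, and that the other means are zero.
If $\alpha$ is fixed and $n,m,p\to\infty$ with $\log p=o(n^2)$, then the powers of the two methods are
\begin{align*}
\pi_1^{\cS}&=\Phi(\theta_1-a_p)+o(1),\\
\pi_1^{\cG}&=\Phi\big(\theta_1-\max\{a_p,\ a_k+z\mu_1\}\big)+o(1).
\end{align*}
\end{thm}

This range of signals contains the whole transition, as both powers tend to one at $\theta_1=2a_p$.
Substitution yields three regimes.
\begin{enumerate}
\item If $\log p=o(n)$, then $\mu_1\to0$ and the gap vanishes.
\item If $n^{-1}\log p\to\kappa\in(0,\infty)$, $n^{-1/2}\log(p/k)\to\lambda<\infty$ and $\theta_1=a_p+\delta$, then
\[
\pi_1^{\cS}\to\Phi(\delta),\qquad
\pi_1^{\cG}\to\Phi\left(\delta-\frac{\max\{2\kappa z-\lambda,0\}}{(2\kappa)^{1/2}}\right).
\]
The subgroup is strictly better in the limit exactly when $\lambda<2\kappa z$. In particular, the gain survives when the proportion of false hypotheses is as small as $e^{-\lambda\sqrt n}$ for such $\lambda$.
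\item If $n^{-1}\log p\to\infty$, $k=p$ and $\theta_1=a_p(1+zn^{-1/2}/2)$, then $\pi_1^{\cS}\to1$ and $\pi_1^{\cG}\to0$.
\end{enumerate}

For $k=p$, the subgroup and the full group have limiting power $1/2$ at $\mu_1=a_p/n^{1/2}$ and $\mu_1=a_p/(n^{1/2}-z)$, respectively.
This agrees with the leading terms of Koning's approximations.
His calculation points to $n^{-1/2}\log p$ as the quantity that decides which method needs the smaller signal.
Theorem \ref{thm:gap} shows that the size of the power gap is governed by $n^{-1}\log p$.

\section{Discussion}

Our results leave some cases open.
Corollary \ref{cor:mc} characterizes consistency only for groups under which the leak decouples, whereas Koning's criterion for i.i.d.\ columns is stated for every compact group.
We do not know whether the logarithm in Theorem \ref{thm:oracle} is needed, or which non-Gaussian errors satisfy Theorem \ref{thm:dom}.
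Finally, we have treated the single-step method with unstudentized statistics. Its step-down and studentized versions would be natural next steps.

\bigskip
\begin{center}{\Large\bf Appendix}\end{center}

All bounds with an unspecified constant are trivial for bounded $n$, so we assume $n\ge12$ when proving them.

\section{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:mc}}\label{app:main}

We first recall the harmonic analysis of $\Omega$ in the standard settings (Delsarte 1973; Delsarte, Goethals \& Seidel 1977).
Here $\Omega$ is the unit sphere, the cube $\{\pm n^{-1/2}\}^n$, or the middle slice of this cube.
Under the uniform distribution, $L^2(\Omega)$ is an orthogonal sum of spaces $V_r$, where $V_0$ consists of the constants and $V_1$ of the linear functions.
Their dimensions are
\begin{align*}
\text{(O)}\quad&d_r=\tbinom{n+r-2}{r}+\tbinom{n+r-3}{r-1},&&r\ge0,\\
\text{(S)}\quad&d_r=\tbinom nr,&&0\le r\le n,\\
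\text{(P)}\quad&d_r=\tbinom nr\tfrac{n-2r+1}{n-r+1},&&0\le r\le n/2.
\end{align*}
There are polynomials $Q_r$ of degree $r$, with $Q_r(1)=1$, such that the $d_r^{1/2}Q_r$ form an orthonormal basis for the law of $L$, and the projection on $V_r$ is
\[
\Pi_rf(v)=d_r\,\EE_h[Q_r(h'v)f(h)].
\]
By Cauchy--Schwarz, $\|f\|_\infty\le d_r^{1/2}\|f\|_2$ for $f\in V_r$.
In (S), we also have $Q_n(1-2i/n)=(-1)^i$ and $Q_{n-r}=Q_nQ_r$, and multiplication by the product of all signs maps $V_r$ onto $V_{n-r}$.

Let $\psi(h,\ell)$ take values in $[0,1]$, and expand it in its second argument, with coefficients $b_r(h)=d_r^{1/2}\EE_L[\psi(h,L)Q_r(L)]$.
For every fixed $h$, the variable $h'v$ has the law of $L$. Hence, in $L^2(\Omega)$,
\[
\EE_h\psi(h,h'v)=\sum_rA_r\psi(v),\qquad A_r\psi=d_r^{-1/2}\Pi_rb_r .
\]
The term $A_0\psi$ is the constant $\EE\psi=\EE\psi(h,L)$, where $h$ and $L$ are independent.
Let $A\psi$ be the sum of the terms with $r\ge1$, omitting $r=n$ in (S).

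\begin{lem}\label{lem:four}
In the standard settings, $\|A\psi\|_4\le C(\EE\psi/n)^{1/2}$.
\end{lem}

\begin{proof}
Let $\Lambda_r$ be the largest value of $\|f\|_4/\|f\|_2$ on $V_r$.
Parseval's identity gives $\sum_r\|b_r\|_2^2=\EE\psi^2\le\EE\psi$. Summing over the degrees that occur in $A\psi$,
\[
\|A\psi\|_4\le\sum_r\Lambda_rd_r^{-1/2}\|b_r\|_2\le\Big(\sum_r\Lambda_r^2/d_r\Big)^{1/2}(\EE\psi)^{1/2}.
\]
We show that the last sum is at most $C/n$.

Consider $f(v)=a'v$, where in (P) we may take the entries of $a$ to sum to zero.
Then $\EE f^2\ge\|a\|^2/n$, and $\EE f^4\le3\|a\|^4/n^2$ in (O) and (S).
In (P), $f$ is $2n^{-1/2}$ times the sum of $n/2$ entries of $a$ sampled without replacement.
Its fourth moment is at most that under sampling with replacement (Hoeffding 1963, Theorem 4), so $\EE f^4\le20\|a\|^4/n^2$.
Thus $\Lambda_1\le C$, and $\Lambda_{n-1}=\Lambda_1$ in (S). These degrees contribute at most $C/n$.

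For the other degrees, $\|f\|_4^2\le\|f\|_\infty\|f\|_2$ gives $\Lambda_r^2/d_r\le d_r^{-1/2}$.
If $r\in\{2,3,4\}$, or $n-r\in\{2,3,4\}$ in (S), then $d_r\ge cn^2$.
Each remaining $r\le n$ has $d_r\ge\binom n5/n\ge cn^4$.
Degrees $r>n$ occur only in (O), where $d_r\ge\binom{r+4}{4}\ge r^4/24$.
Each of these three ranges contributes at most $C/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By invariance we may write $E=KE^0$, with $K$ uniform on $\cG$ and independent of $E^0\overset{d}{=}E$.
We condition on $E^0$ throughout, and define
\[
T(h,\ell)=\max_l\,(\ell\theta_l+h'E_l^0).
\]
The vectors $v=K'\iota$ and $h=K'\overline G'\iota$ are independent and uniform on $\Omega$, and $\iota'\overline G\iota=h'v$.
Hence $\widehat F(t)=\PP_h[T(h,h'v)\le t]$.
Moreover, $F$ is now non-random: it is the distribution function of $T(h,L)$ for independent $h$ and $L$.

To handle atoms, let $U$ be uniform on $[0,1]$, and for $u\in[0,1]$ and $T=T(h,\ell)$ define
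\begin{equation}\label{eq:psi}
\psi_u(h,\ell)=\PP_U\big[F(T-)+U\{F(T)-F(T-)\}\le u\big].
\end{equation}
This is non-decreasing in $u$, and $\EE\psi_u=u$ by the randomized probability integral transform.
It is non-increasing in $T$, which is convex in $\ell$.
So the sets $\{\ell:\psi_u(h,\ell)>y\}$ are intervals, and $\psi_u(h,\cdot)$ is the average of their indicators over $y\in[0,1]$.

Put $D(u)=\EE_h\psi_u(h,h'v)-u$.
We have $\psi_{F(t)}\ge1\{T\le t\}$, and the two sides have the same mean, so they agree almost surely.
Thus, almost surely, $\widehat F(t)-F(t)=D(F(t))$ for all rational $t$, and $D(0)=D(1)=0$.
As $D(u)+u$ is monotone, every integer $N\ge1$ gives
\begin{equation}\label{eq:grid}
\Delta\le N^{-1}+\max_{0\le i\le N}|D(i/N)| .
\end{equation}

For (ii), the representation by intervals yields
\[
\EE D(u)^2=\EE_{h,\tilde h}\mathrm{Cov}_v\big(\psi_u(h,h'v),\psi_u(\tilde h,\tilde h'v)\big)\le\rho .
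\]
So $\EE\Delta\le N^{-1}+\{(N-1)\rho\}^{1/2}$. Take $N=\lceil\rho^{-1/3}\rceil$, or let $N\to\infty$ if $\rho=0$.

For (i), we have $D(u)=A\psi_u$ in (O) and (P), and $D(u)=A\psi_u+A_n\psi_u$ in (S).
In the latter case the coefficient of degree $n$ is
\[
b_n(h)=2^{-n}\sum_i(-1)^i\tbinom ni\psi_u(h,1-2i/n).
\]
The identity $\sum_{i\le s}(-1)^i\binom ni=(-1)^s\binom{n-1}{s}$ and the representation by intervals give $|b_n(h)|\le2^{1-n}\max_s\binom{n-1}{s}$.
Hence $|A_n\psi_u(v)|\le Cn^{-1/2}$ for all $u$ and $v$.

Next, apply Lemma \ref{lem:four} to each of the $2^s$ increments $\psi_{i2^{-s}}-\psi_{(i-1)2^{-s}}$, which have mean $2^{-s}$. This gives
\[
\Big\|\max_i\big|A\psi_{i2^{-s}}-A\psi_{(i-1)2^{-s}}\big|\Big\|_4\le2^{s/4}\,C\,2^{-s/2}n^{-1/2}.
\]
For dyadic $u\in(0,1)$, $A\psi_u$ is a sum of at most one increment from each level $s\ge1$.
Summing over $s$ shows that the supremum of $|A\psi_u|$ over dyadic $u$ has $L^4$ norm at most $Cn^{-1/2}$.
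Letting $N=2^s\to\infty$ in \eqref{eq:grid} finishes the proof, since no bound depends on $E^0$.
\end{proof}

We also verify that $\rho\to0$ for the contrasts mentioned after the theorem.
For sign-flips, $h'v$ and $\tilde h'v$ are, given $(h,\tilde h)$, sums of independent terms of size $O(n^{-1})$, each sum having variance $\sum_i\iota_i^4\ge n^{-1}$.
Their correlation has mean square $\sum_i\iota_i^8/(\sum_i\iota_i^4)^2=O(n^{-1})$.
For permutations, the correlation is $h'\tilde h$, with mean square $1/(n-1)$.
Along any sequence of pairs $(h,\tilde h)$ with vanishing correlation, the standardized pair $(h'v,\tilde h'v)$ converges to $\mathcal N(0,I_2)$.
This follows by applying Lindeberg's theorem, or the permutation central limit theorem of Wald \& Wolfowitz (1944), to linear combinations.
The convergence is uniform over rectangles, so $\rho\to0$ by bounded convergence.

\begin{proof}[Proof of Corollary \ref{cor:mc}]
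Given $X$, the number of random draws whose maximum is at least $Z_j$ is $\mathrm{Bin}(M-1,P_j)$.
The rejection probability is therefore $\EE R(P_j)$, and the first claim follows as $R$ is $(M-1)$-Lipschitz.
Since $R$ is continuous and strictly decreasing with $R(0)=1$, the average of $\EE R(\widetilde P_j)$ tends to one if and only if the average of $\EE\widetilde P_j$ tends to zero.
This is \eqref{eq:criterion}.
\end{proof}

\section{Proof of Theorem \ref{thm:oracle}}

\begin{proof}
Write $E=KE^0$ and condition on $E^0$ as before, except that in (S) we take $K$ uniform on the signed permutation matrices.
The vectors $h_S=K'S'\iota$, $S\in\cS$, are mutually orthogonal, and each is uniform on $\Omega$.
Only the identity carries signal, so $\widehat F^{\cS}$ is within $1/m$ of the empirical distribution function of the $T(h_S,0)$.

The group from which $K$ is drawn is transitive on orthogonal pairs in $\Omega$.
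So for $S\ne\tilde S$, the Funk--Hecke formula and its analogue for the cube and the slice give
\begin{equation}\label{eq:funk}
\EE f(h_S)f(h_{\tilde S})=\sum_rQ_r(0)\|\Pi_rf\|_2^2 .
\end{equation}
We claim that $|Q_r(0)|\le C/n$ for all $r\ge1$, except for $r=n$ in (S).
As $L$ is symmetric with $\EE L^2\le1/(n-1)$, we have $Q_1(0)=0$ and $|Q_2(0)|=\EE L^2/(1-\EE L^2)\le C/n$.
In (O), the claim follows from the Gegenbauer recurrence $Q_{r+1}(0)=-rQ_{r-1}(0)/(r+n-2)$.
In (S) and (P), there are three mutually orthogonal sign vectors, so $4$ divides $n$.
Stirling's formula then gives $\PP[L=0]\ge cn^{-1/2}$, and $d_r\EE Q_r(L)^2=1$ implies $Q_r(0)^2\le Cn^{1/2}/d_r$.
This covers $r\ge3$ in (P) and $3\le r\le n-3$ in (S), where $d_r\ge cn^3$.
The remaining cases in (S) follow from $Q_{n-r}(0)=Q_r(0)$.

Let $\bar f$ be the average of $f(K'G'\iota)$ over $G\in\cG^\circ$.
In (O) and (P), it equals $\Pi_0f$.
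In (S), it is the average of $f$ over the sign vectors with the same parity as $h_I$.
All $h_S$ have this parity because $n/2$ is even, so $\bar f=(\Pi_0f+\Pi_nf)(h_S)$ for every $S$.
Applying \eqref{eq:funk} to the remaining components of $f$, and using $m\le n$,
\begin{equation}\label{eq:pair}
\EE\Big(\frac1m\sum_Sf(h_S)-\bar f\Big)^2\le\Big(\frac1m+\frac Cn\Big)\|f\|_2^2\le\frac Cm\|f\|_2^2 .
\end{equation}

Define $\psi_u(h)$ by \eqref{eq:psi} with $\theta=0$, and let $D(u)=m^{-1}\sum_S\psi_u(h_S)-\bar\psi_u$.
As before, $\sup_t|\widehat F^{\cS}(t)-F^\circ(t)|\le1/m+\sup_u|D(u)|$ almost surely.
By \eqref{eq:pair}, the largest of the $2^s$ dyadic increments of $D$ at level $s$ has $L^2$ norm at most $(2^s\cdot C2^{-s}/m)^{1/2}\le Cm^{-1/2}$.
Summing over $s\le s_0=\lceil\log_2m\rceil$ bounds the $L^2$ norm of $\max_i|D(i2^{-s_0})|$ by $Cm^{-1/2}\log m$.
Both terms of $D$ are non-decreasing, and $\bar\psi_u$ is $2$-Lipschitz in $u$, as it averages over at least half of $\Omega$.
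So passing from this grid to all $u$ costs at most $2/m$.
\end{proof}

\section{Proof of Theorem \ref{thm:gauss}}

Write $E=WB$, where $W$ has i.i.d.\ standard normal entries, $B'B=\Sigma$, and the $j$th column of $B$ is $B_j=(\sigma_j,0,\dots,0)'$.
With $w=W'\iota$ we have $Z_j=\theta_j+\sigma_jw_1$.
Let $\EE_x$ denote expectation with $w_1$ fixed at $x$, and let $\phi$ be the standard normal density.

The critical value depends on $Z_j$, so we need to control $\widehat F$ conditionally on $w_1$. Define
\[
H_\ell(t)=\PP\Big[\max_l\,(\ell\theta_l+Y_l)\le t\Big],\qquad
\tau_\ell(t)=\min\{H_\ell(t),1-H_\ell(t)\}.
\]
Both $H_\ell$ and $\overline H=\EE_LH_L$ are continuous.
Let $\widehat F_\ell$ be the reference distribution when $\overline G$ is conditioned on $L=\ell$, so that $\widehat F=\EE_L\widehat F_L$.

\begin{lem}\label{lem:cond}
In the standard settings, for $|\ell|<1$ in the support of $L$ and all $t,x\in\mathbb{R}$,
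\[
\phi(x)\,\EE_x\big\{\widehat F_\ell(t-)-H_\ell(t)\big\}^2\le C\,\tau_\ell(t)\,\frac{n^{-1}+\ell^2}{1-\ell^2}.
\]
\end{lem}

\begin{proof}
Given $L=\ell$, write $\overline G'\iota=\ell\iota+(1-\ell^2)^{1/2}\omega$ for a unit vector $\omega\perp\iota$.
In (O), $\omega$ is uniform on the unit sphere of $\iota^\perp$.
In (S), its entries are exchangeable and sum to zero.
In (P), its entries sum to zero within each sample, and its law is invariant under separate permutations of the two samples.
In each case $\EE\omega=0$, and the eigenvalues of $\EE\omega\omega'$ sum to one and are at most $1/(n/2-1)$.
So an independent copy $\tilde\omega$ satisfies $\EE\omega'\tilde\omega=0$ and $\EE|\omega'\tilde\omega|^r\le C/n$ for all $r\ge2$.

Let $f$ be the indicator of $\{y:\max_l(\ell\theta_l+B_l'y)<t\}$ or of its complement, whichever has standard Gaussian measure $\tau=\tau_\ell(t)$.
Up to sign, the difference in the lemma equals $\Xi-\tau$, where
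\[
\Xi=\EE_\omega g(W'\omega),\qquad g(y)=f\big(\ell w+(1-\ell^2)^{1/2}y\big).
\]
For fixed $\omega$ and $\tilde\omega$, the vectors $W'\omega$ and $W'\tilde\omega$ are standard normal with cross-covariance $(\omega'\tilde\omega)I$, and are independent of $w$.
Let $g_r$ be the Hermite component of $g$ of degree $r$, and put $\Xi_0=\EE[\Xi\mid w]$.
Since $g^2=g$, we have $\sum_r\|g_r\|_2^2=\Xi_0$, and so
\[
\mathrm{Var}(\Xi\mid w)=\sum_{r\ge1}\|g_r\|_2^2\,\EE(\omega'\tilde\omega)^r\le C\,\Xi_0/n .
\]
The density of $\mathcal N(\ell x,1-\ell^2)$ with respect to $\mathcal N(0,1)$ is at most $(1-\ell^2)^{-1/2}e^{x^2/2}$.
Hence $\EE_x\Xi_0\le\tau(1-\ell^2)^{-1/2}e^{x^2/2}$, which accounts for the term $n^{-1}$.

It remains to bound $\EE_x(\Xi_0-\tau)^2$.
Let $e_r$ be the orthonormal Hermite polynomials, and let $f_{r,\beta}$ be the Hermite coefficients of $f$, where $r$ refers to the first coordinate and the multi-index $\beta$ to the others.
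By Mehler's formula,
\[
\EE_x(\Xi_0-\tau)^2=\sum_\beta\Big(\sum_{r:\,r+|\beta|\ge1}\ell^{r+|\beta|}f_{r,\beta}\,e_r(x)\Big)^2
\le Ce^{x^2/2}\,\frac{\ell^2}{1-\ell^2}\,\tau .
\]
Here we used Cauchy--Schwarz, $\sum f_{r,\beta}^2=\tau$, and Cram\'er's inequality $\sup_r|e_r(x)|\le Ce^{x^2/4}$.
\end{proof}

The second lemma converts such bounds into bounds on rejection probabilities.

\begin{lem}\label{lem:transfer}
Let $\widehat H$ be a distribution function that depends on the data, and let $H$ be a fixed one.
Suppose $\phi(x)\EE_x\{\widehat H(t-)-H(t)\}^2\le\eta^2$ for all $t$ and $x$.
Suppose also that for some $q\in\mathbb{R}$, $s\ge1$ and interval $J$,
\begin{equation}\label{eq:slope}
|H(t)-(1-\alpha)|\ge c_\alpha\min\{1,|t-q|/s\},\qquad t\in J .
\end{equation}
Then the probability that $Z_j\in J$ and $1-\alpha$ lies weakly between $\widehat H(Z_j-)$ and $H(Z_j)$ is at most $C_\alpha\eta s/\sigma_j$.
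\end{lem}

\begin{proof}
On this event, $|\widehat H(Z_j-)-H(Z_j)|\ge|H(Z_j)-(1-\alpha)|$.
Let $x_0=(q-\theta_j)/\sigma_j$, and apply Chebyshev's inequality given $w_1=x$, at $t=\theta_j+\sigma_jx$.
The probability is then at most
\[
\int\min\Big\{\phi(x),\frac{\eta^2}{c_\alpha^2}\Big\}dx
+\int\min\Big\{1,\frac{\eta^2s^2}{c_\alpha^2\sigma_j^2(x-x_0)^2}\Big\}dx
\le\frac{\eta}{c_\alpha}\int\phi^{1/2}+\frac{4\eta s}{c_\alpha\sigma_j}.\qedhere
\]
\end{proof}

We verify \eqref{eq:slope} with the Gaussian isoperimetric inequality (Borell 1975).
If $H$ is the distribution function of an $s$-Lipschitz function of a standard normal vector, it states that
\begin{equation}\label{eq:iso}
\Phi^{-1}(H(t+y))\ge\Phi^{-1}(H(t))+y/s,\qquad y\ge0 .
\end{equation}
If $H(q)=1-\alpha$, this gives \eqref{eq:slope} with $J=\mathbb{R}$.
Either rejection rule in Theorem \ref{thm:gauss} can then differ from the rule $Z_j>q$ only on the event in Lemma \ref{lem:transfer}, with $\widehat H=\widehat F$.

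\begin{proof}[Proof of Theorem \ref{thm:gauss}]
For (i), use Minkowski's inequality, with Lemma \ref{lem:cond} for $|L|\le1/2$ and the trivial bound otherwise:
\[
\big[\phi(x)\EE_x\{\widehat F(t-)-\overline H(t)\}^2\big]^{1/2}
\le C(n^{-1/2}+\EE|L|)+\PP[|L|>1/2]\le Cn^{-1/2}.
\]
Let $\zeta$ be standard normal and independent of $Y$, and let $H^*$ be the distribution function of $\max_l(\zeta\mu_l+Y_l)$.
Its $\alpha$ upper-quantile is $q_\alpha(\Sigma+\mu\mu')$.
The Kolmogorov distance between $n^{1/2}L$ and $\zeta$ is at most $Cn^{-1/2}$, by Diaconis \& Freedman (1987) in (O), the Berry--Esseen theorem in (S) and Bolthausen (1984) in (P).
Given $Y$, the set $\{y\in\mathbb{R}:\max_l(y\mu_l+Y_l)\le t\}$ is an interval, so $|\overline H(t)-H^*(t)|\le Cn^{-1/2}$.
Therefore, for every $\mu$,
\begin{equation}\label{eq:star}
\phi(x)\,\EE_x\{\widehat F(t-)-H^*(t)\}^2\le C/n .
\end{equation}
Now apply Lemma \ref{lem:transfer} with $H=H^*$ and $s=1+\|\mu\|_\infty$.

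For (ii), we take $H=\overline H$.
The density of $L$ is proportional to $(1-\ell^2)^{(n-3)/2}$, with normalizing factor at most $Cn^{1/2}$.
So the density of $(n-3)^{1/2}L$ is a log-concave function times $\phi$.
By Caffarelli (2000), such a law is the image of $\mathcal N(0,1)$ under a $1$-Lipschitz map.
Hence \eqref{eq:iso} holds for $\overline H$ with $s=1+2|\mu_1|$.

We offset this factor with a smaller $\eta$.
Let $b$ be the median of $\max_lY_l$.
As the means are equal, $H_\ell(t)=H_0(t-\ell\theta_1)$, and \eqref{eq:iso} gives $\tau_\ell(t)\le\exp\{-(t-b-\ell\theta_1)^2/2\}$.
Use Minkowski's inequality and Lemma \ref{lem:cond} for all $|\ell|<1$, and substitute $y=n^{1/2}\ell$.
Since $(1-y^2/n)^{(n-4)/2}\le e^{-y^2/4}$, we obtain
\begin{align*}
\big[\phi(x)\EE_x\{\widehat F(t-)-\overline H(t)\}^2\big]^{1/2}
&\le Cn^{-1/2}\int(1+|y|)e^{-y^2/4}\,e^{-(t-b-y\mu_1)^2/4}\,dy\\
&\le Cn^{-1/2}/(1+|\mu_1|).
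\end{align*}
The last step holds because $(1+|y|)e^{-y^2/4}$ is both bounded and integrable.
So $\eta s\le Cn^{-1/2}$, and Lemma \ref{lem:transfer} proves the claim.
\end{proof}

\section{Proof of Theorem \ref{thm:dom}}

\begin{proof}
Let $q=q_\alpha(\Sigma)$.
The vectors $S'\iota$ are orthonormal, so the $m-1$ maxima $\max_l\iota'SX_l$ with $S\ne I$ are i.i.d.\ with distribution function $H_0$ and independent of $w$, as in Koning (2024).
Their empirical distribution function is within $1/m$ of $\widehat F^{\cS}$.
Lemma \ref{lem:transfer} with $\widehat H=\widehat F^{\cS}$, $H=H_0$, $s=1$ and $\eta=Cm^{-1/2}$ gives the first claim.

For the second claim, we use the inequality
\begin{equation}\label{eq:fogarty}
H^*(t)\le\max\{H_0(t),1/2\}.
\end{equation}
This is an instance of the comparison in Fogarty (2026, Theorem 2.1). We include the short argument because $\Sigma$ may be singular.
Let $\gamma_u$ be the standard Gaussian measure of the convex set $K_u=\{y:\max_l(u\mu_l+B_l'y)\le t\}$, so that $\gamma_0=H_0(t)$ and $H^*(t)=\EE(\gamma_\zeta+\gamma_{-\zeta})/2$.
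If $\gamma_u$ or $\gamma_{-u}$ is zero, their average is at most $1/2$.
Otherwise write $\gamma_{\pm u}=\Phi(a\pm b)$.
Since $(K_u+K_{-u})/2\subseteq K_0$, Ehrhard's (1983) inequality gives
\[
a=\tfrac12\{\Phi^{-1}(\gamma_u)+\Phi^{-1}(\gamma_{-u})\}\le\Phi^{-1}(\gamma_0).
\]
For $a\ge0$, the function $\Phi(a+b)+\Phi(a-b)$ is largest at $b=0$, and for $a<0$ it is at most one. This proves \eqref{eq:fogarty}.

By \eqref{eq:iso} for $H_0$, by \eqref{eq:fogarty} and since $\alpha<1/2$, every $t<q$ satisfies
\[
1-\alpha-H^*(t)\ge c_\alpha\min\{1,q-t\}.
\]
This bound does not depend on $\mu$.
In view of \eqref{eq:star}, Lemma \ref{lem:transfer} applies with $\widehat H=\widehat F$, $H=H^*$, $J=(-\infty,q)$ and $s=1$.
It shows that the probability that $Z_j<q$ and the full-group method rejects is at most $C_\alpha/(\sigma_jn^{1/2})$.
Hence $\pi_j^{\cG}\le\PP[Z_j>q]+C_\alpha/(\sigma_jn^{1/2})$.
The first claim and $m\le n$ complete the proof.
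\end{proof}

\section{Proof of Theorem \ref{thm:gap}}

\begin{proof}
We have $\mu_1\le2a_pn^{-1/2}$, so the error terms in Theorem \ref{thm:gauss}(i) and Theorem \ref{thm:dom} vanish.
It suffices to show that $q_\alpha(I)=a_p+o(1)$, and that $q^*=q_\alpha(I+\mu\mu')$ equals $q+o(1)$, where $q=\max\{a_p,a_k+z\mu_1\}$.

Fix $\varepsilon>0$ and let $M_i=\max_{l\le i}Y_l$. A union bound gives
\[
\PP[M_i>b+\varepsilon]\le ie^{-(b+\varepsilon)^2/2}\le e^{-\varepsilon b},\qquad b\ge a_i .
\]
For large $i$, the lower bound on Mills' ratio gives
\[
\PP[M_i\le a_i-\varepsilon]\le\exp[-i\{1-\Phi(a_i-\varepsilon)\}]\le e^{-\varepsilon a_i}.
\]
Together these imply $q_\alpha(I)=a_p+o(1)$.

For large $n$, we have $\mu_1\le a_p$ and $q-z\mu_1\ge\max\{a_k,a_p/2\}$. Hence
\begin{align*}
1-H^*(q+2\varepsilon)
&\le\PP[\zeta\mu_1>z\mu_1+\varepsilon]+\PP[M_k>q-z\mu_1+\varepsilon]+\PP[M_p>a_p+\varepsilon]\\
&\le1-\Phi(z+\varepsilon/a_p)+2e^{-\varepsilon a_p/2}.
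\end{align*}
This is eventually below $\alpha$, because $e^{-\varepsilon a_p/2}=o(1/a_p)$. So $q^*\le q+2\varepsilon$.

Conversely, \eqref{eq:fogarty} gives $q^*\ge q_\alpha(I)=a_p+o(1)$, which settles the case $q=a_p$.
If $q=a_k+z\mu_1>a_p$, then $a_k\ge a_p/2$ for large $n$, and
\begin{align*}
1-H^*(q-2\varepsilon)&\ge\PP[\zeta\mu_1>z\mu_1-\varepsilon]-\PP[M_k\le a_k-\varepsilon]\\
&\ge1-\Phi(z-\varepsilon/a_p)-e^{-\varepsilon a_p/2}.
\end{align*}
This eventually exceeds $\alpha$, so $q^*\ge q-2\varepsilon$. As $\varepsilon$ is arbitrary, the result follows.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Arlot, S., Blanchard, G. \& Roquain, E. (2010). Some nonasymptotic results on resampling in high dimension, I: Confidence regions; II: Multiple tests. \emph{Ann. Statist.} 38.

Bolthausen, E. (1984). An estimate of the remainder in a combinatorial central limit theorem. \emph{Z. Wahrsch. Verw. Gebiete} 66.

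Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.} 30.

Caffarelli, L. A. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.} 214.

Chernozhukov, V., Chetverikov, D., Kato, K. \& Koike, Y. (2022). Improved central limit theorem and bootstrap approximations in high dimensions. \emph{Ann. Statist.} 50.

Delsarte, P. (1973). An algebraic approach to the association schemes of coding theory. \emph{Philips Res. Rep. Suppl.} 10.

Delsarte, P., Goethals, J. M. \& Seidel, J. J. (1977). Spherical codes and designs. \emph{Geom. Dedicata} 6.

Diaconis, P. \& Freedman, D. (1984). Asymptotics of graphical projection pursuit. \emph{Ann. Statist.} 12.

Diaconis, P. \& Freedman, D. (1987). A dozen de Finetti-style results in search of a theory. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 23.

Dobriban, E. (2022). Consistency of invariance-based randomization tests. \emph{Ann. Statist.} 50.

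Ehrhard, A. (1983). Sym\'etrisation dans l'espace de Gauss. \emph{Math. Scand.} 53.

Fogarty, C. B. (2026). Gaussian comparison above the median. arXiv:2607.06874.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. \emph{Ann. Math. Statist.} 23.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58.

Kim, Y. \& Kim, I. (2026). When do generalized permutation tests achieve optimal power? A dispersion characterization. arXiv:2606.00578.

Klartag, B. \& Regev, O. (2011). Quantum one-way communication can be exponentially stronger than classical communication. \emph{Proc. 43rd ACM Symposium on Theory of Computing}.

Koning, N. W. (2024). More power by using fewer permutations. \emph{Biometrika} 111, 1405--1412. arXiv:2307.12832.

Koning, N. W. \& Hemerik, J. (2024). More efficient exact group invariance testing: using a representative subgroup. \emph{Biometrika} 111. arXiv:2202.00967.

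Meinshausen, N., Maathuis, M. H. \& B\"uhlmann, P. (2011). Asymptotic optimality of the Westfall--Young permutation procedure for multiple testing under dependence. \emph{Ann. Statist.} 39.

Wald, A. \& Wolfowitz, J. (1944). Statistical tests based on permutations of the observations. \emph{Ann. Math. Statist.} 15.

Westfall, P. H. \& Young, S. S. (1993). \emph{Resampling-Based Multiple Testing}. Wiley.

\endgroup
\end{document}
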